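# POLYNOMIAL-TIME LEARNABILITY OF XML TRANSFORMATIONS WITH UNBOUNDED NESTING AND COPYING

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro tree transducers are recursive programs with accumulating parameters, and are a standard model of XML transformations. We measure such a transducer by its *load*, the number of distinct states and parameters that can be in use at one input node. We prove that transducers of any fixed load are learnable in deterministic polynomial time, both from queries and from positive examples. More precisely, a transducer of size $n$ and load $k$ is learned exactly on all input-output pairs of size at most $N$ in time $(nN)^{O(k)}$. The number of rules, the look-ahead, the nesting of calls and the copying of parameters are unrestricted, and every macro tree transducer has finite load. A variant covers deterministic, structurally recursive typed EFSs with any number of clauses and a fixed number of forest-valued predicates. Macro forest transducers of fixed load are learnable in quasi-polynomial time. Under standard cryptographic assumptions, the bound on the load cannot be removed.

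*Key Words and Phrases:* XML transformations, Macro tree transducers, Typed EFSs, Polynomial-time learning, Hankel matrices.

## 1. Introduction

A transformation of XML documents is often easier to illustrate than to program. This paper studies how efficiently it can be recovered from pairs of input and output documents.

Sugimoto (2009) expressed such transformations by typed elementary formal systems (EFSs) over Dyck strings, called DS-RTEFSs. Their types distinguish a single element from a sequence of elements, and their local variables carry intermediate results. That paper considers learning from positive examples under constant bounds on the number and length of clauses. It leaves the design of an efficient learning algorithm open.

Efficient algorithms are known for several kinds of transducers. Lemay et al. (2010) and Boiret et al. (2016) learn deterministic top-down tree transducers, which can copy subtrees but have no accumulating parameters. Laurence et al. (2014) and Mayer et al. (2017) learn sequential tree-to-string transducers, which concatenate results but neither copy nor reorder them. Bojańczyk (2014) learns regular string transformations when every output position is annotated with its origin in the input.

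The *macro tree transducers* (*MTTs*) of Engelfriet & Vogler (1985) are much more expressive. They pass intermediate results as parameters, and realize all tree translations definable in monadic second-order logic (Engelfriet & Maneth (1999)). Since calls can be nested and parameters can be copied, the output may have exponential height and doubly exponential size. We know of no published efficient learning algorithm for this model.

In this paper, we show that MTTs with regular look-ahead are learnable in polynomial time for every fixed *load*. The load counts the distinct states and parameters used at one input node, regardless of how often they are used there. It does not bound the number of states or rules, and every macro tree translation is covered for some value of it. The examples need no annotation.

We also treat a smaller measure, the *width*, which ignores states without parameters. It gives a polynomial-time algorithm for a class of typed EFSs with arbitrarily many clauses of arbitrary length. For the macro forest transducers of Perst & Seidl (2004), we obtain a quasi-polynomial algorithm. Finally, we show that unrestricted MTTs and unrestricted DS-RTEFSs are cryptographically hard to learn.

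Our guarantee differs in form from those of the algorithms cited above, which return a transducer that is correct on all inputs. Our hypothesis is a table of examples with a polynomial-time evaluation procedure. It is correct on all examples up to a size $N$, and the cost of learning is polynomial in $N$.

The proof maps output trees to numbers, as Seidl et al. (2018) do in deciding equivalence. We use the triangular matrices and the isolation argument that Arvind et al. (2016) introduced for testing sparse noncommutative polynomials. The resulting numerical functions are learned by the Hankel matrix method of Beimel et al. (2000), Habrard & Oncina (2006) and Marušić & Worrell (2015). The main new step is a polynomial bound on the ranks of these matrices that survives unbounded nesting and copying.

## 2. Preliminaries

This section fixes the transducer model and the learning model. Logarithms have base 2.

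### 2.1. Macro tree transducers

For a ranked alphabet $\Omega$, let $T_\Omega$ be the set of trees over $\Omega$. Let $T_\Omega(Y_m)$ be the set of trees that may also have *parameters* $y_1,\dots,y_m$ as leaves. The number of nodes of $s$ is $|s|$, and the root has depth 0. A *context* $C$ is a tree with exactly one special leaf $\Box$, and $C[t]$ results from replacing this leaf by $t$.

Suppose that a tree $s_q\in T_\Omega(Y_m)$ is given for certain symbols $q$, where $m$ is the rank of $q$. The substitution $u[\![q\leftarrow s_q]\!]$ replaces, from the leaves upwards, each subterm $q(u_1,\dots,u_m)$ of $u$ by $s_q[y_1/u_1,\dots,y_m/u_m]$.

Let $\Sigma$ and $\Delta$ be the input and output alphabets. The ranks in $\Sigma$ are bounded by a fixed constant. Rank two suffices for XML documents.

An *MTT* $M$ consists of the following data:

1. A finite ranked set $Q$ of states, with an initial state $q_0$ of rank 0.
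2. A complete deterministic bottom-up automaton on $T_\Sigma$, called the *look-ahead*. Its state set is $P$, and its state on $t$ is $la(t)$.
3. A *right-hand side* for every $q\in Q$ of rank $m$, $\sigma\in\Sigma$ of rank $a$, and $p_1,\dots,p_a\in P$. This is a tree over $\Delta$, the parameters $y_1,\dots,y_m$, and calls $\langle q',x_i\rangle$ with $q'\in Q$ and $1\le i\le a$. The call $\langle q',x_i\rangle$ has the rank of $q'$.

The tree $M_q(\sigma(t_1,\dots,t_a))\in T_\Delta(Y_m)$ is obtained by applying $[\![\langle q',x_i\rangle\leftarrow M_{q'}(t_i)]\!]$ to the right-hand side for $q,\sigma,la(t_1),\dots,la(t_a)$. We put $M(t)=M_{q_0}(t)$. The *size* $n\ge2$ of $M$ is the length of its description, including the alphabets, with ranks written in unary.

For a context $C$ and $p\in P$, define $M(C,p)\in T_{\Delta\cup Q}$ by running $M$ on $C$ with $la(\Box)=p$ and $M_q(\Box)=q(y_1,\dots,y_m)$. Induction on $C$ and associativity of substitution give the standard identity

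$$M(C[t])=M(C,la(t))\,[\![q\leftarrow M_q(t)]\!].\tag{1}$$

### 2.2. Examples and queries

Fix $N\ge2$. An *example* is a pair $(t,M(t))$. It is *$N$-small* if both trees have at most $N$ nodes. A hypothesis is *$N$-correct* if it returns $M(t)$ on $t$ for every $N$-small example. Hypotheses must be evaluable in time polynomial in their own size, $N$ and $|t|$.

We use the following queries, after Angluin (1988) and Vilar (1996):

1. A *translation query* on $t$ returns $M(t)$.
2. A *bounded translation query* on $t$ returns $M(t)$ if $|M(t)|\le N$, and "too large" otherwise.
3. An *equivalence query* returns an $N$-small example on which the hypothesis is wrong, or confirms that it is $N$-correct.

A tree may be given in *compressed* form, as a list of equations $A_i(y_1,\dots,y_{m_i})=u_i$. Here $u_i$ is built from $\Delta$, the parameters and $A_1,\dots,A_{i-1}$, and the last symbol has rank 0 and denotes the tree. With one equation for each state and input node, $M(t)$ has a compressed form of size $O(n|t|)$.

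A compressed tree can be tested for having at most $N$ nodes, and if so expanded, in time polynomial in $N$ and its description. For this, evaluate the equations bottom-up and replace every value with more than $N$ nodes by "too large".

## 3. Load and width

This section introduces our two measures and rewrites (1) as an identity between polynomials.

The *letters* of a symbol $f$ of rank $m$ are the pairs $(f,j)$ with $0\le j\le m$. Suppose that a node $v$ is reached from the root by passing nodes labelled $f_1,\dots,f_h$ and taking their children numbered $j_1,\dots,j_h$. The *route* to $v$ is the word $(f_1,j_1)\cdots(f_h,j_h)$. The *name* of $v$ is its route followed by $(f,0)$, where $f$ is the label of $v$. A *parameter letter* is a letter $(q,j)$ with $q\in Q$ and $j\ge1$.

**Definition 3.1.** Let $k\ge1$.

1. $M$ has *load* at most $k$ if, for all $C$ and $p$, the sum of $1+\operatorname{rank}(q)$ over the distinct states $q$ occurring in $M(C,p)$ is at most $k$.
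2. $M$ has *width* at most $k$ if, for all $C$ and $p$, each name in $M(C,p)$ contains at most $k$ distinct parameter letters.

Every MTT has finite load. The width is at most the load, and at most the total number $\sum_q\operatorname{rank}(q)$ of parameters.

**Example 3.2.** Writing the input as the first argument, consider the rules

$$q_0(a(x))\to q(x,e),\quad q_0(e)\to e,\quad q(a(x),y)\to q(x,q(x,y)),\quad q(e,y)\to f(y,y).$$

This MTT has load 2 and width 1. On $a^{m+1}(e)$ it makes $2^m$ nested calls at the leaf, and outputs the complete binary tree of height $2^m$.

Let $[s]$ be the sum of the names of all nodes of $s$, regarded as a polynomial in noncommuting letters. Parameters are treated here as symbols of rank 0. For $s\in T_\Delta(Y_m)$ we write

$$[s]=[s]_0+\sum_{j=1}^m[s]_j\,(y_j,0).$$

Thus $[s]_0$ sums the names of the $\Delta$-labelled nodes, and $[s]_j$ sums the routes to the occurrences of $y_j$.

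For $t\in T_\Sigma$, let $\eta_t$ be the ring homomorphism that sends each letter $(q,j)$ of a state to $[M_q(t)]_j$ and fixes all other letters.

**Lemma 3.3.** *For all $C$ and $t$, we have $[M(C[t])]=\eta_t([M(C,la(t))])$.*

**Proof.** The definitions give

$$[f(u_1,\dots,u_m)]=(f,0)+\sum_{j\ge1}(f,j)[u_j],\qquad [\,s[y_1/s_1,\dots,y_m/s_m]\,]=[s]_0+\sum_{j\ge1}[s]_j[s_j].\tag{2}$$

Induction on $u$ yields $[\,u[\![q\leftarrow M_q(t)]\!]\,]=\eta_t([u])$. Now apply (1). ∎

A parameter letter $(q,j)$ is *copying for $t$* if $y_j$ occurs at least twice in $M_q(t)$. Let $\mu(C,t)$ be the largest number of occurrences of copying letters in a name $w$ of $M(C,la(t))$ with $\eta_t(w)\ne0$.

Write $\|g\|$ for the sum of the coefficients of a polynomial $g$. This is a ring homomorphism, and $\|[s]\|=|s|$. All coefficients in Lemma 3.3 are nonnegative integers, and $\|\eta_t(a)\|\ge2$ for a copying letter $a$. Therefore

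$$2^{\mu(C,t)}\le|M(C[t])|.\tag{3}$$

## 4. Probes of output trees

This section gives numerical measurements from which a small tree can be reconstructed.

Let $\Gamma$ be the set of letters of $\Delta$, and let $d=\lfloor\log(N|\Delta|)\rfloor$. A *probe* $\zeta$ is a tuple of integers

$$z_0,\dots,z_d,\qquad \xi_{i,\gamma}\ \ (1\le i\le d,\ \gamma\in\Gamma),\qquad \tau_0,\dots,\tau_d.$$

Let $\rho_\zeta(\gamma)$ be the matrix indexed by $0,\dots,d$ that has $z_i$ at $(i,i)$, has $\xi_{i,\gamma}$ at $(i-1,i)$, and is zero elsewhere. Extend $\rho_\zeta$ multiplicatively to words. For $1\le\ell\le N$ and $s\in T_\Delta$, put

$$\psi_\zeta(w)=\sum_{i=0}^d\rho_\zeta(w)_{0,i}\,\tau_i,\qquad \varphi_{\ell,\zeta}(s)=\sum_{w\text{ a name in }s,\ |w|=\ell}\psi_\zeta(w).$$

For $|w|=\ell$, both are polynomials in $\zeta$ of degree at most $\ell+1$.

Let $\nu$ be an indeterminate. Let $\hat\rho$ be the ring homomorphism into upper triangular matrices over $\mathbb Q[\nu]/(\nu^{N+1})$ given by $\hat\rho(\gamma)=\nu\rho_\zeta(\gamma)$. Then $\varphi_{\ell,\zeta}(s)$ is the coefficient of $\nu^\ell$ in $\sum_i\hat\rho([s])_{0,i}\tau_i$.

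It follows that $\varphi_{\ell,\zeta}(s)$ is computable in polynomial time even when $s$ is compressed: apply $\hat\rho$ to (2), one equation at a time. The integers involved have polynomial length, because each is a sum over distinct words of length at most $N$.

The next lemma is a constructive form of the isolation argument of Arvind et al. (2016).

**Lemma 4.1.** *Let $W\subseteq\Gamma^\ell$ have at most $N|\Delta|$ elements, and let $c\in\mathbb Q^W$ be nonzero. In polynomial time one can find a probe $\zeta$ with entries in $\{0,\dots,\ell\}$ such that $\sum_wc_w\psi_\zeta(w)\ne0$.*

**Proof.** Start with the support of $c$. While at least two words remain, choose a position where they do not all agree, and keep the words having a least frequent letter among those occurring there. Each step at least halves the set. After sorting, we obtain positions $j_1<\dots<j_e$, with $e\le d$, and letters $\gamma_1,\dots,\gamma_e$ that are matched by exactly one word $w^*$ of the support. Put $j_{e+1}=\ell+1$.

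Set $\xi_{i,\gamma_i}=1$ for $i\le e$, and $\tau_e=1$. Set all other entries, except $z_0,\dots,z_e$, to zero. For $0\le i\le e$, let $W_i$ consist of the words in the support that have $\gamma_h$ at position $j_h$ whenever $i<h\le e$. Define

$$g_i(z_0,\dots,z_i)=\sum_{w\in W_i}c_w\,\rho_\zeta(w_1\cdots w_{j_{i+1}-1})_{0,i}.$$

Then $g_0=c_{w^*}z_0^{j_1-1}$ and $g_e=\sum_wc_w\psi_\zeta(w)$. For every word $v$ and $i\ge1$,

$$\rho_\zeta(v)_{0,i}=\sum_{j=1}^{|v|}\rho_\zeta(v_1\cdots v_{j-1})_{0,i-1}\,\xi_{i,v_j}\,z_i^{|v|-j}.$$

Hence the coefficient of $z_i^{j_{i+1}-j_i-1}$ in $g_i$ is $g_{i-1}$.

Choose $z_0=1$. Once $z_0,\dots,z_{i-1}$ make $g_{i-1}$ nonzero, $g_i$ is a nonzero polynomial in $z_i$ of degree at most $\ell$. Trying $z_i=0,\dots,\ell$ finds a value where it does not vanish. ∎

**Lemma 4.2.** *Let $W$ be as in Lemma 4.1. Let $H(\zeta)$ be an $r\times r$ matrix whose entries are zero or of the form $\varphi_{\ell,\zeta}(s)$ for given trees $s$. Suppose that a probe $\zeta^0$ with $\det H(\zeta^0)\ne0$ is given. In polynomial time one can find probes $\zeta_1,\dots,\zeta_{|W|}$ such that every $H(\zeta_i)$ and the matrix $(\psi_{\zeta_i}(w))_{i,w}$ are invertible.*

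*If $B\ge N$ bounds the absolute values of the entries of $\zeta^0$, then those of each $\zeta_i$ are $O((r+1)NB)$.*

**Proof.** Suppose that fewer than $|W|$ probes with independent rows $(\psi_{\zeta_i}(w))_w$ have been chosen. Take $c\ne0$ orthogonal to these rows, and let $\zeta'$ be the probe given by Lemma 4.1.

On the line $\zeta=(1-\lambda)\zeta^0+\lambda\zeta'$, the polynomial $\det H(\zeta)$ is nonzero at $\lambda=0$, and $\sum_wc_w\psi_\zeta(w)$ is nonzero at $\lambda=1$. Their product is therefore a nonzero polynomial in $\lambda$, of degree at most $(r+1)(\ell+1)$. Some integer $\lambda$ between 0 and this bound is not a root. The corresponding probe keeps $H$ invertible, adds an independent row, and satisfies the bound on entries. ∎

## 5. Ranks of Hankel matrices

This section proves the main estimates. The *Hankel matrix* of $F:T_\Sigma\to\mathbb Q$ has the entry $F(C[t])$ in row $t$ and column $C$. We consider

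$$F_{\ell,\zeta}(t)=\varphi_{\ell,\zeta}(M(t)),\qquad \bar F_{\ell,\zeta}(t)=\begin{cases}F_{\ell,\zeta}(t)&\text{if }|M(t)|\le N,\\0&\text{otherwise.}\end{cases}$$

All bounds below are independent of $\ell$ and $\zeta$.

A name may pass through calls on $t$ arbitrarily often. However, each term in a product of our triangular matrices has at most $d$ off-diagonal factors. The diagonal factors of a parameter that occurs once are determined by its depth. Those of a copied parameter occur only logarithmically often when the output is small, by (3).

**Lemma 5.1.** *Let $M$ have width at most $k$, and put $D=k(d+1)$. For every $m\ge0$ there is a matrix $G_m$ of rank at most*

$$R(m)=(nN)^{O(k)}\binom{m+D}{D}$$

*such that $G_m(t,C)=F_{\ell,\zeta}(C[t])$ whenever $\min(\mu(C,t),N)\le m$.*

**Proof.** For a letter $a$ of $\Delta\cup Q$, put $X_a(t)=\hat\rho(\eta_t(a))$. By Lemma 3.3, $F_{\ell,\zeta}(C[t])$ is the coefficient of $\nu^\ell$ in

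$$\sum_{w=a_1\cdots a_h}\ \ \sum_{0=i_0\le i_1\le\dots\le i_h\le d}\tau_{i_h}\prod_{g=1}^hX_{a_g}(t)_{i_{g-1},i_g},\tag{4}$$

where $w$ ranges over the names in $M(C,la(t))$.

Give each parameter letter $a=(q,j)$ a *kind* $\kappa_t(a)$ as follows:

- If $y_j$ occurs exactly once in $M_q(t)$, at a depth $\lambda\le N$, the kind is $\lambda$. Then $X_a(t)_{i,i}=(\nu z_i)^\lambda$.
- If $y_j$ occurs at least twice, the kind is *copying*. All routes to $y_j$ are then nonempty, so $X_a(t)$ is divisible by $\nu$.
- Otherwise the kind is *null*, and $X_a(t)=0$.

Define $G_m(t,C)$ as the same coefficient, keeping in (4) only the names with no null letter and at most $m$ occurrences of copying letters.

A name with a null letter contributes zero to (4). Consider a name $w$ with more than $m$ copying occurrences. If $\mu(C,t)\le m$, then $\eta_t(w)=0$. If $N\le m$, then its contribution is divisible by $\nu^{N+1}$. In both cases it contributes zero, which proves the asserted equality.

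To bound the rank, consider a retained product in (4). Let $K$ be the set of parameter letters in its name, so $|K|\le k$, and let $\kappa$ be the restriction of $\kappa_t$ to $K$. The factors of the product commute. Entries of $X_\gamma$ with $\gamma\in\Gamma$, and diagonal entries for letters of numerical kind, do not depend on $t$ once $\kappa$ is fixed. The other factors form a formal monomial $Z$ in matrix entries, consisting of three parts.

1. *Off-diagonal entries for letters in $K$.* They determine disjoint intervals $(i_{g-1},i_g]$ of $\{1,\dots,d\}$, each labelled by a letter of $K$. Each point is uncovered, continues an interval, or starts an interval with one of at most $k$ labels. So there are at most $(k+2)^d$ possibilities.
2. *Diagonal entries for copying letters.* They form a monomial of degree at most $m$ in at most $D$ variables. There are at most $\binom{m+D}{D}$ possibilities.
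3. *At most one entry of a matrix $X_{(q,0)}$*, since $(q,0)$ can only end a name. There are at most $1+n(d+1)^2$ possibilities.

For $\theta=(p,K,\kappa,Z,e)$ with $0\le e\le N$, define $\beta_\theta(t)$ to be the coefficient of $\nu^e$ in $Z(t)$ if $la(t)=p$ and $\kappa_t|_K=\kappa$, and zero otherwise.

Expand $G_m(t,C)$ over $p$, the names $w$ of $M(C,p)$, the assignments $\kappa$ for which $w$ is retained, the index sequences, and $e$. Each summand is some $\beta_\theta(t)$ times a number independent of $t$. Collecting terms gives

$$G_m(t,C)=\sum_\theta\beta_\theta(t)\,\alpha_\theta(C)$$

for suitable numbers $\alpha_\theta(C)$. The rank is at most the number of tuples $\theta$, which is at most

$$n\,(1+n(N+2))^k\,(k+2)^d\binom{m+D}{D}\,(1+n(d+1)^2)\,(N+1).$$

Since $2^d\le nN$, we have $(k+2)^d\le(nN)^{k+1}$, and the bound follows. ∎

From $\binom{m+D}{D}\le2^{m+D}$ and $\binom{N+D}{D}\le(N+1)^D$ we obtain

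$$R(m)\le2^m(nN)^{O(k)},\qquad R(N)\le(nN)^{O(k\log N)}.\tag{5}$$

**Lemma 5.2.** *If $M$ has load at most $k$, then the Hankel matrix of $\bar F_{\ell,\zeta}$ has rank $(nN)^{O(k)}$.*

**Proof.** Classify the pairs $(t,C)$ by the following data:

- the state $p=la(t)$;
- the set $J$ of all letters of the states occurring in $M(C,p)$;
- the numbers $v_a=\min(N+1,\|\eta_t(a)\|)$ for $a\in J$.

Since $|J|\le k$, there are at most $n(1+n(N+2))^k$ classes. Once the data are fixed, they impose separate conditions on $t$ and on $C$. Thus the classes partition the matrix into rectangles.

By Lemma 3.3, $|M(C[t])|$ is a polynomial in the numbers $\|\eta_t(a)\|$, $a\in J$, whose coefficients are nonnegative integers depending only on $C$ and $p$. Replacing these numbers by the $v_a$ does not change whether the value exceeds $N$. Indeed, an affected monomial either remains zero or remains greater than $N$.

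Within one rectangle, therefore, the outputs in a given column either all exceed size $N$ or all have size at most $N$. Columns of the first sort are zero. By (3) and Lemma 5.1, those of the second sort form a submatrix of $G_{\lfloor\log N\rfloor}$. Each rectangle thus has rank $(nN)^{O(k)}$ by (5). Summing over the rectangles proves the lemma. ∎

## 6. Hypotheses given by tables

This section describes how outputs are predicted from stored examples.

### 6.1. Tables for one numerical function

We give a version of the Hankel matrix method in which all queried trees remain small.

A *table* of *order* $r\ge0$ consists of trees $b_1,\dots,b_r$ and contexts $C_1,\dots,C_r$. Its *entries* are the trees

$$b_i,\qquad C_j[b_i],\qquad C_j[\sigma(b_{i_1},\dots,b_{i_a})]\quad(\sigma\in\Sigma\text{ of rank }a).$$

It is *nonsingular* for $F:T_\Sigma\to\mathbb Q$ if $H=(F(C_j[b_i]))_{i,j}$ is invertible. The empty table is nonsingular. For a nonsingular table, define

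$$x(s)=(F(C_1[s]),\dots,F(C_r[s]))\,H^{-1},$$

$$\hat x(\sigma(s_1,\dots,s_a))=\sum_{i_1,\dots,i_a}\hat x(s_1)_{i_1}\cdots\hat x(s_a)_{i_a}\;x(\sigma(b_{i_1},\dots,b_{i_a})).$$

In particular, $\hat x=x$ on leaves. The *prediction* of the table is $\hat F(t)=\sum_i\hat x(t)_iF(b_i)$. It uses the values of $F$ only on the entries.

**Lemma 6.1.** *Given $t$ with $\hat F(t)\ne F(t)$, polynomially many evaluations of $F$ and arithmetic operations suffice to extend the table to a nonsingular table of order $r+1$. The new tree is a subtree of $t$. The new context is $\Box$ or has the form $C_j[\sigma(\dots,\Box,\dots)]$, where every other argument of $\sigma$ is some $b_i$ or a subtree of $t$.*

**Proof.** Put $E(C,s)=F(C[s])-\sum_ix(s)_iF(C[b_i])$. Row elimination shows that adding $s$ and $C$ multiplies $\det H$ by $E(C,s)$. So it suffices to find a pair with $E(C,s)\ne0$.

If $\hat x(t)=x(t)$, then $E(\Box,t)=F(t)-\hat F(t)\ne0$. Otherwise take a minimal subtree $s=\sigma(s_1,\dots,s_a)$ of $t$ with $\hat x(s)\ne x(s)$. Choose $j$ with $(\hat x(s)H)_j\ne(x(s)H)_j$. For $0\le g\le a$, put

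$$S_g=\sum_{i_1,\dots,i_g}x(s_1)_{i_1}\cdots x(s_g)_{i_g}\,F(C_j[\sigma(b_{i_1},\dots,b_{i_g},s_{g+1},\dots,s_a)]).$$

Then $S_0=(x(s)H)_j$, and minimality of $s$ gives $S_a=(\hat x(s)H)_j$. Hence $S_{g-1}-S_g\ne0$ for some $g$. This difference is a linear combination of the numbers

$$E(C_j[\sigma(b_{i_1},\dots,b_{i_{g-1}},\Box,s_{g+1},\dots,s_a)],\ s_g).$$

One of them is nonzero. Since $a$ is bounded, we can try them all. ∎

### 6.2. Reconstructing the output

A *hypothesis* contains, for each $\ell=1,\dots,N$, a table, the answers to translation queries on its entries, and a *base probe* $\zeta^0_\ell$. The table is required to be nonsingular for $F_{\ell,\zeta^0_\ell}$. When queries are bounded, we use $\bar F$ in place of $F$ throughout.

The stored answers determine $F_{\ell,\zeta}$ on the entries for *every* probe $\zeta$. So the prediction $\hat F_{\ell,\zeta}$ is available whenever table $\ell$ is nonsingular for $F_{\ell,\zeta}$.

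On input $t$, the hypothesis builds a tree level by level. At stage $\ell$ it has labelled the nodes of depth less than $\ell-1$, and so knows the set $U$ of routes to the nodes of depth $\ell-1$. At stage 1, $U$ contains only the empty word. A stage proceeds as follows:

1. If $U$ is empty, return the tree. If $|U|$ plus the number of labelled nodes exceeds $N$, fail. Otherwise $\ell\le N$.
2. Put $W=\{u(\delta,0)\mid u\in U,\ \delta\in\Delta\}$. Apply Lemma 4.2 to $W$, the matrix of table $\ell$ and its base probe.
3. Solve the nonsingular system $\sum_{w\in W}a_w\psi_{\zeta_i}(w)=\hat F_{\ell,\zeta_i}(t)$, $i=1,\dots,|W|$.
4. If the solution is a 0-1 vector selecting exactly one label for each $u\in U$, assign these labels and continue. Otherwise fail.

**Lemma 6.2.** *Suppose that the hypothesis is wrong on an $N$-small example $(t,M(t))$. Then its computation on $t$ uses a level $\ell$ and a probe $\zeta$ such that table $\ell$ is nonsingular for $F_{\ell,\zeta}$ and $\hat F_{\ell,\zeta}(t)\ne F_{\ell,\zeta}(t)$.*

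**Proof.** Nonsingularity holds for all probes used, by Lemma 4.2. Since the example is $N$-small, $F$ and $\bar F$ agree on $t$.

Suppose that all predictions used are correct. If the earlier levels are those of $M(t)$, then $W$ contains all names of length $\ell$ in $M(t)$. The indicator vector of these names solves the system in step 3, and is its only solution. By induction the hypothesis returns $M(t)$, a contradiction. ∎

## 7. Learnability from queries and positive examples

This section proves the learning theorems, and then shows that they fail without a bound.

### 7.1. Translations of trees

**Theorem 7.1.** *In each of the following cases, a deterministic algorithm given $\Sigma$, $\Delta$ and $N$ finds an $N$-correct hypothesis for an unknown MTT $M$ of size $n$.*

1. *If $M$ has load at most $k$, the algorithm uses equivalence queries and bounded translation queries, and runs in time $(nN)^{O(k)}$.*
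2. *If $M$ has width at most $k$, it uses equivalence and translation queries. It runs in time $(nN)^{O(k)}A^{O(1)}$, where $A$ is the number of nodes of the largest output returned. Whatever $A$ is, the number of queries and the sizes of the queried trees are $(nN)^{O(k\log N)}$.*
3. *If $M$ has width at most $k$ and no right-hand side contains a parameter twice, it uses $(nN)^{O(k)}$ equivalence and translation queries, with trees of size $(nN)^{O(k)}$. Its time is polynomial in this bound and the length of the answers, which may be compressed.*

**Proof.** Start with $N$ empty tables and zero base probes, and repeatedly ask an equivalence query. On a counterexample $(t,M(t))$, find $\ell$ and $\zeta$ as in Lemma 6.2, by comparing each prediction with the value computed from $M(t)$. Extend table $\ell$ by Lemma 6.1, applied to $F_{\ell,\zeta}$, or to $\bar F_{\ell,\zeta}$ in case 1. Each evaluation of this function costs one query. Query the new entries, and make $\zeta$ the base probe of table $\ell$. The result is again a hypothesis.

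At every moment, a table of order $r$ exhibits an invertible $r\times r$ submatrix of the Hankel matrix belonging to its current base probe. This bounds $r$ in each case:

- In case 1, Lemma 5.2 gives $r\le(nN)^{O(k)}$.
- In case 2, every output in this submatrix has been returned by a query. So (3) and Lemma 5.1 give $r\le R(\lfloor\log A\rfloor)\le A(nN)^{O(k)}$. Lemma 5.1 also gives $r\le R(N)\le(nN)^{O(k\log N)}$.
- In case 3, induction on $t$ shows that no $M_q(t)$ contains a parameter twice. Hence $\mu=0$ and $r\le R(0)=(nN)^{O(k)}$.

Every counterexample increases the order of one of the $N$ tables. If $r$ bounds the orders, the algorithm therefore stops after at most $Nr$ counterexamples, with an $N$-correct hypothesis.

Each $b_i$ has size at most $N$, and a new context is at most $O(N)$ larger than an earlier one. All queried trees thus have size $O((r+1)N)$, and their number is polynomial in $r$, $N$ and $|\Sigma|$.

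It remains to bound the lengths of the numbers. By Lemma 4.2, all probes have entries of $O((r+1)\log((r+1)N))$ bits. So the values of $F$ have polynomial length. The vectors $x(s)$ have common denominator $\det H$ and numerators of polynomial length. By its recursion, $\hat x(t)$ has denominator $(\det H)^{|t|}$ and numerators of length polynomial in $|t|$, $r$, $N$ and $n$. The remaining computations are linear algebra on such numbers. This proves the time bounds, and shows that hypotheses are evaluable in polynomial time. ∎

If $N$ is unknown and counterexamples may have any size, restart with the next sufficient power of two whenever a counterexample is not $N$-small. At every moment the bounds then hold with $N$ the size of the largest counterexample so far.

Queries can also be replaced by a characteristic sample, in the manner of de la Higuera (1997).

**Theorem 7.2.** *For each of cases 1 and 3 of Theorem 7.1, there is an algorithm that computes a hypothesis from $N$ and a finite set $S$ of positive examples, in time polynomial in $N$ and the sizes of $S$ and the alphabets. For every $M$ in that case and every $N$, there is a set $S_N$ of examples of $M$ such that the hypothesis is $N$-correct for every set $S\supseteq S_N$ of examples of $M$. With compressed outputs, $S_N$ has total size $(nN)^{O(k)}$.*

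**Proof.** Order the input trees by size and then lexicographically. Simulate the learner of Theorem 7.1. Answer an equivalence query with the least $N$-small counterexample in $S$, and answer translation queries from $S$. If there is no such counterexample, or a required translation is missing, return the last complete hypothesis. The trees $b_i$ of a nonsingular table are distinct and occur as inputs in $S$. So every table has order at most $|S|$, and the simulation takes polynomial time.

Let $S_N$ consist of all examples queried or returned in the run with a teacher who always gives the least $N$-small counterexample. If $S\supseteq S_N$, induction on the queries shows that the simulation follows this run to its end. The size bound follows from Theorem 7.1 and the bound $O(n|t|)$ on compressed outputs. ∎

### 7.2. Translations of Dyck strings

A *Dyck string* is a well-nested string of brackets $[_a$ and $]_a$. It is a *prime* if it has the form $[_au]_a$ with $u$ a Dyck string. Every nonempty Dyck string is uniquely of the form $[_au]_av$ with Dyck strings $u,v$.

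**Definition 7.3.** A *structural TEFS* has a finite partition of the Dyck strings into input types. The partition is specified by the type of $\varepsilon$ and a table giving the type of $[_au]_av$ from $a$ and the types of $u$ and $v$. Each predicate is binary and is declared *prime-valued* or *forest-valued*. One of them is the start predicate.

Each predicate $q$ has exactly one ground clause $q(\varepsilon,\pi)\leftarrow$. For each $a$ and each pair of types for $x_1,x_2$, it has exactly one clause

$$q([_ax_1]_ax_2,\ \pi)\leftarrow q_1(x_{i_1},v_1),\dots,q_m(x_{i_m},v_m).$$

Here the $v_j$ are distinct new variables, and $\pi$ is a well-nested term over brackets and the $v_j$, with repetitions allowed. If $q$ is prime-valued, then $\pi$ is either $[_b\pi']_b$ with $\pi'$ well nested, or a variable $v_j$ with $q_j$ prime-valued.

These systems allow more general types and output terms than DS-RTEFSs. On the other hand, they are deterministic and never inspect an intermediate result.

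**Corollary 7.4.** *Structural TEFSs with at most $k$ forest-valued predicates are learnable within the bounds of Theorem 7.1(3) and Theorem 7.2. The number and length of clauses, the number of types and the number of prime-valued predicates are unrestricted.*

**Proof.** Encode the input $\varepsilon$ by a leaf, and $[_au]_av$ by a binary node $a$ above the encodings of $u$ and $v$. The types become look-ahead states. Encode outputs by

$$list(\varepsilon)=nil,\qquad list([_au]_av)=cons(a(list(u)),list(v)).$$

Both encodings change sizes only linearly. For the output term of a clause and a tree $c$, define

$$L(\varepsilon,c)=c,\qquad L([_b\pi']_b\pi,c)=cons(b(L(\pi',nil)),L(\pi,c)),$$

$$L(v_j\pi,c)=\begin{cases}cons(\langle q_j,x_{i_j}\rangle,L(\pi,c))&\text{if }q_j\text{ is prime-valued},\\ \langle q_j,x_{i_j}\rangle(L(\pi,c))&\text{otherwise.}\end{cases}$$

A forest-valued predicate becomes a state of rank 1 with right-hand sides $L(\pi,y_1)$. A prime-valued predicate becomes a state of rank 0, whose right-hand sides are the first arguments of the trees $L(\pi,nil)$. A new initial state uses $L(\pi,nil)$ for the clauses of the start predicate.

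By induction on the input, a state of the first sort computes the encoded output with its final $nil$ replaced by $y_1$. A state of the second sort computes the only element of the encoded list. So this MTT computes the encoded translation. It has linear size and at most $k$ parameters, and no right-hand side contains a parameter twice. ∎

We next allow parameters to be concatenated. Suppose that $\Delta$ consists of an alphabet $\Theta$ of leaves, a leaf for the empty string, and a binary concatenation symbol. Each output tree $s$ then denotes a string $str(s)$. When the right-hand sides denote well-nested terms over brackets, these transducers are the macro forest transducers, here with look-ahead. The learner sees only $str(M(t))$, and the bound $N$ on outputs now refers to its length.

**Theorem 7.5.** *For fixed $k$, the translations $t\mapsto str(M(t))$ with $M$ of load at most $k$ are learnable from equivalence queries and bounded translation queries in time $n^{O(1)}N^{O(\log N)}$.*

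**Proof.** Number the letters of $\Theta$ by positive integers. Let $F_\ell(t)$ be the number of the $\ell$-th letter of $str(M(t))$ if the length of this string lies between $\ell$ and $N$, and 0 otherwise. Keep a table for each $F_\ell$, and let the hypothesis spell out the predicted letters. Every counterexample exposes a wrong prediction, to which Lemma 6.1 applies. It therefore suffices to bound the Hankel rank of $F_\ell$.

We give a deterministic protocol by which Alice, who knows $t$, and Bob, who knows $C$, compute $F_\ell(C[t])$. A protocol of $b$ bits that ends by announcing the value partitions the matrix into at most $2^b$ constant rectangles, so the rank is at most $2^b$.

The *profile* of a word over $\Theta$ and parameters lists its number of $\Theta$-letters and its number of occurrences of each parameter, all capped at $N+1$. Alice sends $p=la(t)$, and Bob sends the list of states in $u=M(C,p)$. For each listed $q$, Alice sends the profile of $\pi_q=str(M_q(t))$. For each parameter occurring exactly once in $\pi_q$, she also sends the profile of the prefix before it. This takes $O(k\log n+k^2\log N)$ bits.

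Capping respects addition and multiplication, so Bob can now compute the capped length of the value of every subterm of $u$. If the total length is not between $\ell$ and $N$, he announces 0. Otherwise he descends through $u$, keeping a subterm whose value has length at most $N$ and the offset of the desired position in that value.

He passes concatenation nodes alone, and at a leaf he announces the letter. At a subterm $q(u_1,\dots,u_m)$, the prefix profiles give him the exact interval occupied by each parameter that occurs once. If the offset lies in one of these intervals, he again descends alone.

Otherwise he sends the position of $q$ in the list, the offset and the capped lengths of the arguments. An argument longer than $N$ is not used in $\pi_q$, so Alice can locate the position exactly. She either announces a letter, or returns an index $j$ and an offset in the value of $u_j$. In the latter case $y_j$ occurs at least twice, so passing to $u_j$ at least halves the current length.

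There are thus at most $1+\log N$ exchanges of $O(k\log N)$ bits, and a final announcement of $O(\log n)$ bits. The rank is at most $n^{O(k)}N^{O(k^2+k\log N)}$. ∎

### 7.3. Necessity of a bound

Angluin & Kharitonov (1995) proved that finite intersections of deterministic finite automata are not predictable in polynomial time with membership queries. Their result holds under any one of the following assumptions: testing quadratic residuosity, inverting RSA, or factoring Blum integers is intractable.

**Theorem 7.6.** *Under any of these assumptions, neither of the following classes is learnable from equivalence and translation queries in time polynomial in $N$ and the size of the target:*

1. *MTTs in which every state has at most one parameter, no parameter is copied, and every output is a single node.*
2. *DS-RTEFSs defining partial functions, where a query or counterexample may report that the translation is undefined.*

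**Proof.** Let $A_1,\dots,A_m$ be automata with transition functions $\delta_i$ and initial states $s_i$.

For the first class, write a word as a monadic tree ending in $e$. For every state $s$ of $A_i$, take the rules $q_{i,s}(a(x),y)\to q_{i,\delta_i(s,a)}(x,y)$. Let $q_{i,s}(e,y)$ be $y$ if $s$ is accepting, and $no$ otherwise. Put

$$q_0(a(x))\to q_{1,\delta_1(s_1,a)}(x,\ \cdots\ q_{m,\delta_m(s_m,a)}(x,yes)\cdots),$$

and let $q_0(e)$ be the answer for the empty word. The output is $yes$ if all the automata accept, and $no$ otherwise.

For the second class, write a word as nested brackets around $[_e]_e$, and type all variables by the Dyck primes. Take the clauses

$$q_{i,s}([_ax]_a,[_ay]_a)\leftarrow q_{i,\delta_i(s,a)}(x,y),\qquad q_0(x_0,x_m)\leftarrow q_{1,s_1}(x_0,x_1),\dots,q_{m,s_m}(x_{m-1},x_m),$$

together with $q_{i,s}([_e]_e,[_e]_e)\leftarrow$ for accepting $s$. They satisfy Definition 6.1 of Sugimoto (2009), and define the identity on the encoded intersection.

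In both cases the target has polynomial size, and a translation query is answered by at most one membership query. Equivalence queries can be simulated by random examples (Angluin (1988)). A polynomial-time learner would therefore give a polynomial-time predictor for the intersection. ∎

## 8. Conclusion

We have shown that unbounded nesting and copying do not prevent efficient learning of XML transformations. Macro tree transducers of fixed load are learnable in polynomial time from queries and from positive examples, and these classes exhaust the macro tree translations. For structural typed EFSs, it suffices to bound the number of forest-valued predicates. Without any bound, learning is cryptographically hard.

Three questions remain. The first is whether the number of queries in Theorem 7.1(2) can be made polynomial in $n$ and $N$ alone. The second is whether Theorem 7.5 can be improved to polynomial time. The third is whether a learner for these classes can efficiently return rules that are correct on documents of every size.
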